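\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ax}[1]{\ensuremath{\Delta\texttt{#1}}}
\newcommand{\RE}{\ensuremath{\texttt{RE}\Delta}}
\newcommand{\KD}{\mathbb{K}^\Delta}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Neighborhood Contingency Logic:\\ Completeness by Finite Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of Fan's theorem that the contingency logic $\KD$ is sound and strongly complete for quasi-filter frames. We approximate each subset of the canonical model by definable sets and pass to the limit along an ultrafilter on $\mathbb{N}$. Each axiom then turns directly into its frame property, so that neither Kripke completeness nor Kuhn's function is needed. The same proof covers Fan's systems $\mathbb{E}^\Delta$, $\mathbb{M}^\Delta$ and $\mathbb{R}^\Delta$. We also show that the Hennessy-Milner Theorem for $c$-bisimulation fails as originally stated, and prove it for $\Delta$-saturated $c$-models that realize the same theories.
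\end{abstract}

\section{Introduction}

Contingency logic ({\bf CL} for short) has an operator $\Delta$ for `necessarily true or necessarily false', but none for necessity. Its Kripke completeness proofs therefore begin by finding a substitute for necessity, and go on to derive from the axioms that the substitute behaves as it should~\cite{Humberstone,Kuhn,FWvD}.

Building on~\cite{FvD}, Fan~\cite{Fan} interprets $\Delta$ by plain membership in a neighborhood function that is closed under complements. He proves that $\KD$, the logic of all Kripke frames, is sound and strongly complete for a class of neighborhood frames called quasi-filter frames. This is the most substantial of the completeness results in~\cite{Fan}, and we treat it as the main theorem. Although the statement involves no notion of necessity, the proof goes through Kripke completeness.

Under this semantics, each axiom already says that the corresponding frame property holds for \emph{definable} sets. The only problem is to decide which undefinable sets should count as neighborhoods. We solve it without looking at the axioms. We approximate every set by a sequence of definable sets, in a way that respects the Boolean operations, and count it as a neighborhood if almost all of its approximations are neighborhoods. The whole proof is in Sec.~\ref{sec.ax}.

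Sec.~\ref{sec.bis} deals with the other theme of~\cite{Fan}, namely $c$-bisimulation, and is not needed for completeness. The equivalence with nbh-$\Delta$-bisimulation is a matter of unfolding a definition. The Hennessy-Milner Theorem, however, requires a further hypothesis.

\section{Preliminaries}

\subsection{Language, semantics and systems}

Formulas are built from a countable nonempty set of variables by $\neg$, $\land$ and $\Delta$. The other Boolean connectives, $\top$ and $\bot$ are abbreviations. A \emph{frame} $\lr{S,N}$ consists of a nonempty set $S$ and a function $N:S\to 2^{2^S}$. A \emph{model} $\M=\lr{S,N,V}$ adds a valuation. Variables and Boolean connectives are interpreted as usual, and
\[
\M,s\Vvdash\Delta\phi\quad\text{iff}\quad\phi^\M\in N(s),
\]
where $\phi^\M=\{t\in S\mid\M,t\Vvdash\phi\}$ is the \emph{truth set} of $\phi$. We write $\overline{X}$ for $S\setminus X$.

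\begin{definition}[Axioms and properties]\label{def.table}
Each axiom schema on the left is paired with the property on the right. A frame, or a model based on it, has the property if the clause holds for all $s\in S$ and $X,Y,Z\subseteq S$.
{\small\upshape
\[
\begin{array}{ll|ll}
\Ax{Equ}&\Delta\phi\lra\Delta\neg\phi
 &(c)&X\in N(s)\text{ iff }\overline{X}\in N(s)\\[3pt]
\Ax{Top}&\Delta\top
 &(n)&S\in N(s)\\[3pt]
\Ax{Con}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)
 &(i)&\text{if }X,Y\in N(s)\text{, then }X\cap Y\in N(s)\\[3pt]
\Ax{Dis}&\Delta\phi\to
 &(ws)&\text{if }X\in N(s)\text{, then}\\
 &\ \Delta(\phi\to\psi)\lor\Delta(\neg\phi\to\chi)
 &&\ \overline{X}\cup Y\in N(s)\text{ or }X\cup Z\in N(s)\\[3pt]
\Ax{M}&\Delta(\phi\land\psi)\to\Delta\phi\land\Delta\psi
 &(s)&\text{if }X\cap Y\in N(s)\text{, then }X,Y\in N(s)
\end{array}
\]}%
The \emph{quasi-filter frames} are those with $(c)$, $(n)$, $(i)$ and $(ws)$.
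\end{definition}

Note that $(c)$ and $(s)$ amount to closure under complements and under supersets, respectively.

\begin{definition}[Systems]
For a set $\Sigma$ of the five schemas, the system $\mathbb{L}_\Sigma$ has as axioms all instances of tautologies and of the schemas in $\Sigma$. Its rules are modus ponens and \RE: from $\phi\lra\psi$ infer $\Delta\phi\lra\Delta\psi$. A \emph{$\Sigma$-frame} is a frame with the properties paired with the members of $\Sigma$.
\end{definition}

The system $\KD$ is given by $\Sigma=\{\Ax{Equ},\Ax{Top},\Ax{Con},\Ax{Dis}\}$. The systems $\mathbb{E}^\Delta$, $\mathbb{M}^\Delta$ and $\mathbb{R}^\Delta$ of~\cite{Fan} are given by $\{\Ax{Equ}\}$, $\{\Ax{Equ},\Ax{M}\}$ and $\{\Ax{Equ},\Ax{M},\Ax{Con}\}$. A system is \emph{strongly complete} for a class of frames if every consistent set is true at some state of a model based on a frame in the class.

We assume two standard facts: Lindenbaum's Lemma, and the existence of a nonprincipal ultrafilter on $\mathbb{N}$. Fix such an ultrafilter, and say that a statement holds \emph{for almost all $k$} if the set of $k$ for which it holds is in the ultrafilter. Thus whatever holds for all large $k$ holds for almost all $k$, and `for almost all $k$' commutes with `not', `and' and `or'. Fix also an enumeration $\phi_0,\phi_1,\dots$ of the formulas.

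\subsection{Existing completeness proofs}

The proof for $\KD$ in~\cite{Fan} imports Kripke completeness from~\cite{FWvD}, where one defines a canonical relation and constructs two successors for each contingent formula. It then converts Kripke models into neighborhood models, shows that truth is preserved, and verifies the four properties one by one.

A more direct route is available from Fan's later papers~\cite{FanSeq,FanFam}. They use Kuhn's substitute for necessity~\cite{Kuhn},
\[
\lambda(s)=\{\phi\mid\Delta(\phi\lor\psi)\in s\text{ for every }\psi\}.
\]
One recovers $\Delta$ from $\lambda$, shows that $\lambda(s)$ contains $\top$ and is closed under conjunction, closes the resulting neighborhoods under supersets, and checks that this adds no definable set. The outcome is a filter. To reach a quasi-filter, one still has to close it under complements and verify the four properties. Systems without \Ax{Dis} are handled there by a different canonical function.

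The theorem is also an instance of Surendonk's result~\cite{Surendonk} that logics axiomatized without nested modalities are strongly complete for neighborhood frames, which extends the weak completeness theorem of Lewis~\cite{Lewis}. Surendonk uses the first-order model theory of modal algebras to find an algebra that contains the powerset of the canonical model, and inherits the neighborhoods from it (see~\cite[Rem.~7.7]{FS}). Forster and Schr\"oder~\cite{FS} give a coalgebraic proof based on solving Boolean equations.

Our strategy is closest to Surendonk's. In algebraic terms, the approximations below embed the powerset into an ultrapower of the algebra of definable sets. The simplification is that we write this embedding down, using finite partitions of the kind familiar from filtration and from~\cite{Lewis}. After that, neither the algebra nor the model theory is needed.

\section{Axiomatizations}\label{sec.ax}

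Fix $\Sigma$. As usual (cf.~\cite{Chellas}), let $S$ be the set of maximal $\mathbb{L}_\Sigma$-consistent sets, and put
\[
|\phi|=\{s\in S\mid\phi\in s\},\qquad A(s)=\{|\phi|\mid\Delta\phi\in s\}.
\]
Sets of the form $|\phi|$ are called \emph{definable}. If $|\phi|=|\psi|$, then $\phi\lra\psi$ is provable by Lindenbaum's Lemma, and so is $\Delta\phi\lra\Delta\psi$ by \RE. Hence
\begin{equation}\label{eq.A}
|\phi|\in A(s)\iff\Delta\phi\in s.
\end{equation}
We now extend $A$ to the undefinable sets.\footnote{Some extension is needed, although~\cite{Fan} suggests in passing that $A$ itself will do for $\KD$. If $\Delta p\in s$, then $(ws)$ requires $A(s)$ to contain all supersets of $|p|$ or all supersets of $|\neg p|$. With infinitely many variables, both families are uncountable, whereas $A(s)$ is countable.}

\begin{definition}[Canonical model]
For each $k\in\mathbb{N}$, partition $S$ into finitely many nonempty \emph{$k$-cells}, according to which of $\phi_0,\dots,\phi_k$ a point contains. Select one point in each $k$-cell. For $X\subseteq S$, let
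\[
X_k=\text{the union of the $k$-cells whose selected point is in }X.
\]
The \emph{canonical model} is $\M=\lr{S,N,V}$, where $V(p)=|p|$ and
\[
X\in N(s)\iff X_k\in A(s)\text{ for almost all }k.
\]
\end{definition}

The approximations $X_k$ have three evident features.
\begin{enumerate}
\item[(A1)] $X_k$ is definable, since each cell is defined by a conjunction and there are finitely many cells.
\item[(A2)] $X\mapsto X_k$ preserves $S$, complements, intersections and unions, since it is the inverse image under the map sending each point to the selected point of its $k$-cell.
\item[(A3)] $|\phi|_k=|\phi|$ for all large $k$, since $|\phi_j|$ is a union of $k$-cells when $k\geq j$.
\end{enumerate}

\begin{theorem}\label{thm.main}
For every set $\Sigma$ of the five schemas, $\mathbb{L}_\Sigma$ is sound and strongly complete for the $\Sigma$-frames. In particular, this holds for $\KD$ and the quasi-filter frames.
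\end{theorem}

\begin{proof}
In any model, an instance of a schema is true at $s$ exactly when the paired clause holds of the truth sets of $\phi,\psi,\chi$. The rules preserve validity, since equivalent formulas have the same truth set. This gives soundness.

For strong completeness, by Lindenbaum's Lemma it suffices to show that the canonical model satisfies $\phi^\M=|\phi|$ for all $\phi$, and is based on a $\Sigma$-frame.

The first claim is proved by induction on $\phi$. The cases for variables and Boolean connectives are immediate, and
\[
\M,s\Vvdash\Delta\phi
\overset{\text{IH}}{\iff}|\phi|\in N(s)
\overset{\text{(A3)}}{\iff}|\phi|\in A(s)
\overset{\eqref{eq.A}}{\iff}\Delta\phi\in s.
\]

For the second, take a schema in $\Sigma$, a point $s$, and sets $X,Y,Z\subseteq S$. Given $k$, use (A1) to write $X_k=|\phi|$, $Y_k=|\psi|$ and $Z_k=|\chi|$. The instance of the schema for $\phi,\psi,\chi$ belongs to $s$. By~\eqref{eq.A} and (A2), this says that the paired clause holds of $X,Y,Z$ when each statement `$W\in N(s)$' in it is replaced by `$W_k\in A(s)$'. For example, \Ax{Dis} gives, for every $k$,
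\[
\text{if }X_k\in A(s),\text{ then }(\overline{X}\cup Y)_k\in A(s)\text{ or }(X\cup Z)_k\in A(s).
\]
Now prefix `for almost all $k$' and distribute it over the connectives. Each `$W_k\in A(s)$' becomes `$W\in N(s)$', and we obtain the clause itself, as desired.
\end{proof}

\section{$c$-Bisimulation}\label{sec.bis}

In this section, $\M=\lr{S,N,V}$ and $\M'=\lr{S',N',V'}$ are arbitrary models. A \emph{$c$-model} is a model with $(c)$. Following~\cite{Fan}, let $c(\M)$ be the $c$-model obtained by replacing $N$ with
\[
cN(s)=\{X\subseteq S\mid X\in N(s)\text{ or }\overline{X}\in N(s)\}.
\]

\begin{definition}[Bisimulations \cite{BvDH,Fan}]
Let $Z\subseteq S\times S'$ be nonempty and relate only states that agree on all variables. A pair $(U,U')$ of subsets of $S$ and $S'$ is \emph{$Z$-coherent} if $xZx'$ implies that $x\in U$ iff $x'\in U'$. We call $Z$ an \emph{nbh-$\Delta$-bisimulation} if, whenever $sZs'$ and $(U,U')$ is $Z$-coherent,
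\[
(U\in N(s)\text{ or }S\setminus U\in N(s))\iff(U'\in N'(s')\text{ or }S'\setminus U'\in N'(s')).
\]
For $c$-models $\M$ and $\M'$, we call $Z$ a \emph{$c$-bisimulation} if, for all such $s,s',U,U'$, we have $U\in N(s)$ iff $U'\in N'(s')$.
\end{definition}

Fan's comparison of the two notions can be put as follows. The observation behind the proof is his.

\begin{proposition}
The nbh-$\Delta$-bisimulations between $\M$ and $\M'$ are exactly the $c$-bisimulations between $c(\M)$ and $c(\M')$. In particular, the two notions coincide on $c$-models.
\end{proposition}

\begin{proof}
The displayed condition reads `$U\in cN(s)$ iff $U'\in cN'(s')$'. In a $c$-model, $cN=N$.
\end{proof}

Write $x\equiv y$ if $x$ and $y$ satisfy the same formulas. A set $X$ of states of a model is \emph{closed} if it is a union of $\equiv$-classes. It is \emph{compact} if every set of formulas that is finitely satisfiable in $X$ is satisfiable in $X$. A $c$-model is \emph{$\Delta$-saturated} if all closed neighborhoods of its states are compact. Finite sets are compact, so finite $c$-models are $\Delta$-saturated.

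According to the Hennessy-Milner Theorems stated in~\cite{Fan} for $c$-models and for quasi-filter models, equivalent states of two $\Delta$-saturated models of the relevant kind are related by a $c$-bisimulation. Both statements are too strong.

\begin{proposition}\label{prop.counter}
There are two finite quasi-filter models with states $s\equiv s'$ that are not related by any $c$-bisimulation between the models.
\end{proposition}

\begin{proof}
Let $S=\{s,t,u\}$, with $N(x)=\{\emptyset,\{s\},\{t,u\},S\}$ for all $x$. Let $S'=\{s'\}$, with $N'(s')=\{\emptyset,S'\}$. Let $p$ be true just at $t$ and $u$, and let all other variables be false everywhere. Both are quasi-filter models. For $(ws)$ in $\M$, note that each neighborhood or its complement includes $\{t,u\}$, and that all supersets of $\{t,u\}$ are neighborhoods.

By induction, every truth set in either model is a neighborhood of every state of that model. So each $\Delta\phi$ is true everywhere, and $s\equiv s'$. Because of $p$, the only candidate for a $c$-bisimulation is $Z=\{(s,s')\}$. But $(\{t\},\emptyset)$ is $Z$-coherent, while $\{t\}\notin N(s)$ and $\emptyset\in N'(s')$.
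\end{proof}

The analogous failure for standard modal logic is known from Hansen, Kupke and Pacuit~\cite{HKP}.\footnote{Prop.~\ref{prop.counter} concerns bisimilarity as defined in~\cite{Fan}. It is not an objection to~\cite{BvDH}, where bisimilarity is defined through the disjoint union of the two models.} It disappears when the two models \emph{realize the same theories}, that is, when each state of either model is equivalent to a state of the other. The next lemma and the way it is used go back to~\cite{HKP,BvDH}. We prove it with the cells of Sec.~\ref{sec.ax}.

\begin{lemma}\label{lem.def}
If $X\subseteq S$ is closed, and both $X$ and $\overline{X}$ are compact, then $X$ is a truth set.
\end{lemma}

\begin{proof}
Partition $S$ into $k$-cells according to the truth values of $\phi_0,\dots,\phi_k$. Unions of $k$-cells are truth sets. So if $X$ is not a truth set, then for each $k$ some $k$-cell contains points $x_k\in X$ and $y_k\notin X$. Let $\Gamma$ consist of the formulas that are true at $x_k$ for almost all $k$. Each finite subset of $\Gamma$ is true at both $x_k$ and $y_k$ for almost all $k$. By compactness, $\Gamma$ is true at some $x\in X$ and at some $y\notin X$. As $\Gamma$ contains each formula or its negation, $x\equiv y$. This contradicts the closedness of $X$.
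\end{proof}

\begin{theorem}[Hennessy-Milner Theorem, corrected]
If $\M$ and $\M'$ are $\Delta$-saturated $c$-models that realize the same theories, then $\equiv$ is a $c$-bisimulation between them.
\end{theorem}

\begin{proof}
The relation is nonempty and respects the variables. Let $s\equiv s'$, let $(U,U')$ be $\equiv$-coherent, and suppose that $U\in N(s)$. Any two equivalent states of $\M$ are equivalent to a common state of $\M'$, so $U$ is closed by coherence. By $(c)$, $\overline{U}$ is a closed neighborhood of $s$ as well. Both are thus compact, and Lemma~\ref{lem.def} gives $U=\phi^\M$ for some $\phi$. Each state of $\M'$ is equivalent to one of $\M$, so coherence gives $U'=\phi^{\M'}$. Now $\Delta\phi$ is true at $s$, hence at $s'$, and therefore $U'\in N'(s')$. The converse is symmetric.
\end{proof}

\section{Conclusion and Discussions}

In this note, we proved the neighborhood completeness theorems of~\cite{Fan} by a single canonical construction. The truth lemma uses none of the five schemas, and each frame property uses only its own schema, by an argument that is the same for all five. No substitute for necessity has to be found, and no auxiliary modal theorem has to be derived. We also corrected the Hennessy-Milner Theorem for $c$-bisimulation, by requiring the two models to realize the same theories.

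The price of this uniformity is a nonprincipal ultrafilter on $\mathbb{N}$, which the proofs based on Kuhn's function do not need. Kripke completeness of $\KD$ is neither used nor reproved here. Finally, the proof of Thm.~\ref{thm.main} relies on the absence of nested modalities in the axioms, since $X\mapsto X_k$ is only guaranteed to respect the Boolean operations. We have not investigated whether the points can be selected so as to handle axioms such as $\Delta\phi\to\Delta\Delta\phi$.

\end{document}
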